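# Locally Fair PageRank: Two-Pass Estimation and a Sharp Memory Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally Fair PageRank (LFPR) has recently been approximated by summarizing the network cheaply and then applying the propagation operator once. We determine when such a scheme can be accurate at every node. We consider simple unweighted $n$-node graphs read as edge streams, with a fixed jump probability $\gamma$ and near-uniform teleportation.

On every undirected graph, one sampling pass and one exact propagation step estimate all scores of Uniform LFPR, and of ordinary PageRank, within a factor $1\pm\varepsilon$ using $\tilde O(n/\varepsilon^2)$ bits. One pass needs $\Omega(n^2)$ bits for small constant $\varepsilon$. For Neighborhood LFPR on undirected graphs, constant accuracy in $q\ge2$ passes takes $\tilde\Theta(n^{1+1/q})$ bits in the worst case.

Both multi-pass bounds come from a threshold law. Suppose that the in-degree of a node, times its transition probability along any edge, is at most a constant $\theta>1$. On directed graphs, all three rankings then have memory complexity
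$$\tilde\Theta\big(n^{1+\eta/(q-1+\eta)}\big),\qquad \eta=\max\Big\{0,\frac{\ln((1-\gamma)\theta)}{\ln\theta}\Big\},$$
for constant accuracy. With near-linear memory, the number of passes therefore jumps from two to $\Theta(\log n/\log\log n)$ when $\theta$ exceeds $1/(1-\gamma)$. The same jump occurs for Neighborhood LFPR on undirected graphs.

## I. Introduction

PageRank [1] can give a sensitive group much less than its share of the total score. Tsioutsiouliklis et al. [2] correct this by making each node divide its outgoing mass between the groups in prescribed proportions. Their neighborhood rule, LFPR$_N$, reweights the edges of the node. Their uniform rule, LFPR$_U$, keeps those edges equally weighted and spreads a residual over the underrepresented group. Power iteration computes either ranking, but it reads the graph $\Theta(\log n)$ times to guarantee constant relative error at all nodes.

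Kumar, Dixit and Saxena [3] propose a shorter computation. One pass collects degree statistics, which give a mean-field estimate. A second pass, the One-Step Refinement (ORF), applies the true operator to that estimate. The method performs well on six real networks, but its derivation assumes uncorrelated degrees and gives no worst-case guarantee. This raises a basic question: on which graphs can a small summary and a few traversals replace iteration to convergence?

The answer depends on the *amplification* $\theta$, which bounds how much the mass per edge can grow as it crosses a node. Damping shrinks that mass by $1-\gamma$ per step. When $(1-\gamma)\theta\le1$, no edge carries much mass, and ORF becomes provably accurate if the mean field is replaced by a random sample of neighbors. When $(1-\gamma)\theta>1$, no method with near-linear memory and a constant number of passes works on all such graphs.

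For fixed $\gamma$ and near-uniform teleportation, we make the following contributions.

- We give a two-pass algorithm with near-linear memory for LFPR$_U$ and PageRank on every undirected graph. It has relative error $\varepsilon$ at every node, and for LFPR$_U$ it meets the fairness target exactly. Two passes are optimal for small constant $\varepsilon$.
- We determine the memory needed on directed graphs for constant accuracy, up to logarithmic factors, for every $\theta\ge1$ and every number of passes $q\ge2$.
- We separate the two fairness rules. With near-linear memory on undirected graphs, LFPR$_N$ needs $\Theta(\log n/\log\log n)$ passes in the worst case, although one iteration of it costs the same as one of LFPR$_U$.

## II. Related Work

The mean-field formula for PageRank is due to Fortunato et al. [4] and was adapted to LFPR in [3]. The streaming study of PageRank began with Das Sarma et al. [5], whose pass counts grow with the length of the simulated walks. Kallaugher et al. [6] estimate the PageRank of a node set, with additive error, in one pass over a randomly ordered undirected graph. To our knowledge, no constant-pass algorithm with near-linear memory was known to give relative error at all nodes, even for ordinary PageRank on undirected graphs.

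Chen et al. [7] prove that sampling a directed walk of length $L$ in a constant number $q$ of passes needs $\tilde\Omega(nL^{1/q})$ bits. The core of our hard instance, a single pointer followed by branching layers, follows theirs. It belongs to the pointer-chasing tradition of [8], [9]. We add the structures that feed this core under an amplification constraint, and we analyze it through the law of one random path.

Directed and undirected graphs also behave differently in other models. Łącki et al. [10] give massively parallel algorithms that improve their sampling distribution in stages. Jayaram et al. [11] separate the two cases for dynamic PageRank, using a hard instance that funnels mass into a tree. Luo [12] uses $O(\log\log n)$ congested-clique rounds with polylogarithmic bandwidth. Thorup et al. [13] study the query complexity of a single score and find a change of behavior when the *maximum in-degree* crosses $1/(1-\gamma)$. Our Lemma 1 is an edge analogue of their path-counting bound.

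Our sampled update resembles population dynamics [14]. The inflated source in Lemma 4 plays the role of an optimism bonus in reinforcement learning [15].

**Table I.** Guarantees for constant relative error at every node.

| Method | Ranking and graphs | Passes | Memory |
|---|---|---|---|
| Power iteration | all | $O(\log n)$ | $\tilde O(n)$ |
| Mean field with ORF [3] | no worst-case guarantee | 2 | $\tilde O(n)$ |
| This paper | LFPR$_U$, PageRank; undirected | 2 | $\tilde\Theta(n)$ |
| This paper | LFPR$_N$; undirected | $q\ge2$ | $\tilde\Theta(n^{1+1/q})$ |
| This paper | all three; directed, amplification $\le\theta$ | $q\ge2$ | $\tilde\Theta(n^{1+\eta/(q-1+\eta)})$ |

## III. Preliminaries

### A. The PageRank Algorithm

Let $G=(V,E)$ be a simple directed graph on $n$ nodes. An undirected edge counts as two arcs. Fix $\gamma\in(0,1)$ and put $c=1-\gamma$. Vectors are rows, and inequalities between them are entrywise.

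For a stochastic matrix $P$ and a teleportation distribution $\mu$, the score vector $p$ is the fixed point of
$$\Phi(y)=\gamma\mu+c\,yP .$$
Applying $\Phi$ once is the ORF step of [3]. The map $\Phi$ is monotone. It satisfies $\Phi(\lambda y)\le\lambda\Phi(y)$ for $\lambda\ge1$, and the reverse inequality for $0\le\lambda\le1$.

We write $P=Q+J$, where $Q$ is supported on arcs and $J$ describes jumps. For PageRank, $\mu$ is uniform, $Q(u,v)=1/\mathrm{out}(u)$, and nodes without outgoing arcs jump according to $\mu$.

### B. Locally Fair PageRank Algorithms

The nodes form two groups $R$ and $B$, with targets $\alpha_R=\phi$ and $\alpha_B=1-\phi$. For $v$ in group $g$, set $\mu(v)=\alpha_g/|g|$. Let $\mathrm{out}_g(u)$ count the arcs from $u$ into $g$. For an arc $(u,v)$ with $v\in g$, the two rules of [2] are
$$Q_N(u,v)=\frac{\alpha_g}{\mathrm{out}_g(u)},\qquad Q_U(u,v)=\min\Big\{\frac{\alpha_R}{\mathrm{out}_R(u)},\frac{\alpha_B}{\mathrm{out}_B(u)}\Big\},$$
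where a zero denominator gives $\infty$. Whatever part of $\alpha_g$ is not sent along arcs is spread uniformly over $g$, and this defines $J$. Consequently $p(g)=\alpha_g$.

Three facts hold for all three rankings:

- $0\le J(u,v)\le\mu(v)$.
- The group-specific out-degrees determine $J$, and they determine $Q_e$ for each arc $e$.
- $Q_e$ cannot increase when other arcs are added.

Throughout, teleportation is *near-uniform*: $1/(\kappa n)\le\mu(v)\le\kappa/n$ for a constant $\kappa\ge1$. The choice $\phi=|R|/n$ used in [3] gives $\kappa=1$.

## IV. Problem Formulation

An algorithm knows the nodes and their groups, and reads the edges $q$ times in a fixed adversarial order. It *$\varepsilon$-estimates* the ranking if, with probability at least $2/3$, its final memory state yields $\hat p$ with
$$|\hat p(v)-p(v)|\le\varepsilon\,p(v)\qquad\text{for all }v .$$
We take $n$ large and $1/n\le\varepsilon\le1/2$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$. Constants may depend on $\gamma$, $\kappa$ and $\theta$, but not on $q$ or $\varepsilon$.

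### A. Main Results

The *amplification* of a ranking on $G$ is
$$\max_{(u,v)\in E}\ \mathrm{in}(u)\,Q(u,v).$$
Since $Q_U(u,v)\le1/\mathrm{out}(u)$, it is at most $1$ for LFPR$_U$ and PageRank on every undirected graph. For LFPR$_N$ on an undirected graph, it is the largest ratio between a group's target $\alpha_g$ and its nonzero share of a neighborhood.

The algorithm is given an upper bound $\theta\in[1,\infty]$ on the amplification, where $\theta=\infty$ means no restriction. Define
$$\eta=\begin{cases}0,&\theta\le1/c,\\ \ln(c\theta)/\ln\theta,&1/c<\theta<\infty,\\ 1,&\theta=\infty.\end{cases}$$

**Theorem 1.** *For every $q\ge2$, each of the three rankings can be $\varepsilon$-estimated on all graphs of amplification at most $\theta$, in $q$ passes with*
$$\tilde O\big(\varepsilon^{-2}\,n^{1+\eta/(q-1+\eta)}\big)$$
*bits. For the fair rankings, $\hat p(R)=\phi$. If $\theta<\infty$, the last pass is a single ORF step.*

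**Theorem 2.** *Let $n$ be even, $|R|=|B|$ and $\phi=1/2$. On graphs of amplification at most $\theta$, the following lower bounds hold for every algorithm.*

1. *On directed graphs, $\frac12$-estimating any of the three rankings in $q\ge2$ passes needs $\tilde\Omega(n^{1+\eta/(q-1+\eta)})$ bits.*
2. *On undirected graphs with $\theta>1/c$, $\frac12$-estimating LFPR$_N$ in $q\ge2$ passes needs $\tilde\Omega(n^{1+\zeta/(q-1+\zeta)})$ bits. Here $\zeta=\zeta(\gamma,\theta)>0$, and $\zeta=1$ if $\theta=\infty$.*
3. *On undirected graphs, each ranking needs $\Omega(n)$ bits for any number of passes. It needs $\Omega(n^2)$ bits for one pass if $\varepsilon\le c^2\gamma/80$.*

*For fixed $q$ and $\theta>1/c$, parts 1 and 2 remain true if all group-specific degrees are supplied for free.*

The last statement covers every method that starts from degree classes and refines them a fixed number of times.

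Taking $q=\lceil\ln n/\ln\ln n\rceil$ in Theorem 1, and comparing with Theorem 2, gives the threshold.

**Corollary 1.** *Fix $\varepsilon\le c^2\gamma/80$ and allow $\tilde O(n)$ bits. For each ranking on directed graphs, and for LFPR$_N$ on undirected graphs, the optimal worst-case number of passes is two if $\theta\le1/c$. It is $\Theta(\log n/\log\log n)$ if $\theta>1/c$. For LFPR$_U$ and PageRank on undirected graphs, it is two.*

For example, take $\gamma=0.15$. Two passes suffice for LFPR$_N$ on undirected graphs if each group present in a neighborhood holds at least 85% of its target share there. No smaller percentage is sufficient.

### B. Sampled Approximation of LFPR

Set
$$T=\Big\lceil\frac1\gamma\ln\frac{8\kappa n}{\gamma\varepsilon}\Big\rceil,\qquad \delta=\frac{\varepsilon}{16T},\qquad \Lambda=\frac{3\ln(nT)}{\delta}.$$
The iterates $p_j=\Phi^j(0)$ increase to $p$, and $\|p-p_j\|_1=c^j$. Since $p\ge\gamma/(\kappa n)$, we have
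$$p_T\ge(1-\varepsilon/8)\,p. \tag{1}$$

The *flow* on an arc $e=(u,v)$ is $p(u)Q_e$. A family $(F_e)$ is *valid* if each $F_e$ is at least the flow on $e$.

**Lemma 1 (Initial flow bound).** *The family $F_e=\kappa(T+1)(nQ_e)^\eta/n$ is valid.*

*Proof.* For $\theta=\infty$ this follows from $p(u)\le1$, so let $\theta<\infty$. Put $b=\gamma\mu+c\,pJ$. Then $b\le\mu$ and $p=\sum_{j\ge0}c^j\,bQ^j$.

Let $f_j(e)=(bQ^j)(u)\,Q_e$. Clearly $f_j(e)\le Q_e$ and $f_0(e)\le\kappa/n$. Also $f_{j+1}(e)$ equals $Q_e$ times the sum of $f_j$ over the arcs entering $u$. By induction, $f_j(e)\le\kappa\theta^j/n$. Since $c\theta^{1-\eta}\le1$,
$$c^jf_j(e)\le\frac{\kappa}{n}\,c^j\min\{\theta^j,nQ_e\}\le\frac\kappa n\,(nQ_e)^\eta .$$
Use this for $j<T$. The remaining terms sum to at most $Q_ec^T/\gamma\le Q_e/n\le(nQ_e)^\eta/n$. ∎

We next choose a node scale $w$, arc parameters $M_e$ and a constant $A$:

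- If $\theta<\infty$, take $w(v)=\max\{1,\mathrm{in}(v)\}$, $M_e=\theta$ and $A=\theta+\kappa$.
- If $\theta=\infty$, take $w(v)=1$, $M_e=Q_e$ and $A=1$.

In both cases, for all arcs $e=(u,v)$ and nodes $u,t$,
$$w(u)Q_e\le M_e,\qquad w(u)P(u,t)\le A,\qquad \sum_{e=(u,v)}\frac{M_e}{w(v)}\le An. \tag{2}$$
The third inequality holds on every graph, whatever its amplification.

A *sampling pass* takes a family $F$, a resolution $s>0$ and a bonus $\beta\ge0$. For $e=(u,v)$, put
$$C_e=4F_e+\Lambda sM_e,\qquad r_e=\min\Big\{1,\frac{C_e}{s\,w(v)}\Big\}.$$
The pass stores independent arc sets $E_1,\dots,E_T$. Each of them contains every arc $e$ independently with probability $r_e$. Define the monotone maps
$$\Psi_j(y)(v)=\gamma\mu(v)+c\,(yJ)(v)+c\sum_{e=(u,v)\in E_j}\frac{\min\{y(u)Q_e,\,C_e\}}{r_e}.$$
Without reading the stream again, compute
$$y_0=0,\qquad y_j=\beta+\Psi_j(y_{j-1})\quad(1\le j\le T), \tag{3}$$
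where $\beta$ is added to every entry.

When $\eta=0$, Lemma 1 makes this very simple. Each node keeps about $\varepsilon^{-2}\,\mathrm{polylog}\,n$ random in-neighbors, and their current scores replace the network-wide average of the mean-field method.

## V. Fluctuation Analysis of the Sampled Approximation

Let $Y$ be a nonnegative constant plus a sum of independent variables in $[0,H]$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives the Chernoff bound
$$\Pr\big(|Y-\mathbb EY|>\delta\,\mathbb EY+\Lambda H\big)\le2e^{-\delta\Lambda}=2(nT)^{-3}. \tag{4}$$

Call $x\ge0$ *admissible* if $x(u)Q_e\le C_e$ for every arc $e=(u,v)$. For such $x$, we have $\mathbb E\,\Psi_j(x)=\Phi(x)$.

**Lemma 2 (One sampled step).** *Let $F$ be valid. Fix an admissible $x$ and weights $\omega(v)\in[0,1]$, both independent of $E_j$. Put*
$$X(v)=\omega(v)\big(\beta+\Psi_j(x)(v)\big),\qquad \bar X(v)=\omega(v)\big(\beta+\Phi(x)(v)\big).$$
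*Except with probability $4n(nT)^{-3}$, all nodes $v,t$ satisfy*
$$|X(v)-\bar X(v)|\le\delta\bar X(v)+\Lambda s\,w(v), \tag{5}$$
$$|\Phi(X)(t)-\Phi(\bar X)(t)|\le\delta\,\Phi(\bar X)(t)+\Lambda sA. \tag{6}$$
*On this event, $X$ is admissible if $\bar X\le2p$.*

*Proof.* Arcs with $r_e=1$ contribute constants. Any other arc $e=(u,v)$ contributes at most $C_e/r_e=s\,w(v)$ to $X(v)$. By (2), it contributes at most $s\,w(v)P(v,t)\le sA$ to $\Phi(X)(t)$. The arcs are sampled independently, so (4) and a union bound give (5) and (6).

If $\bar X\le2p$, then (5) gives $X\le4p+\Lambda sw$. Hence $X(u)Q_e\le4F_e+\Lambda sM_e=C_e$. ∎

The additive error in (5) grows with the in-degree, so $X$ itself may be a poor estimate. The error in (6) does not grow with the in-degree. This is what the exact refinement step contributes.

## VI. One-Step Local Refinement

Define the final resolution
$$s_*=\frac{\delta\gamma}{\kappa n\Lambda A},\qquad\text{so that}\qquad \frac1{s_*}=O\big(\varepsilon^{-2}n\log^3n\big).$$

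**Lemma 3 (Accuracy of ORF).** *Let $F$ be valid, $s=s_*$ and $\beta=0$. With probability at least $1-4/n^2$,*
$$(1-\varepsilon/4)\,p\le\Phi(y_T)\le(1+\varepsilon/4)\,p .$$
*If $\theta=\infty$, the same bounds hold for $y_T$.*

*Proof.* Put $z_j=\Phi(y_j)$. We show by induction that $y_j$ is admissible and
$$(1-2\delta)^jp_{j+1}\le z_j\le(1+2\delta)^jp_{j+1}. \tag{7}$$
This holds for $j=0$.

For the inductive step, condition on $E_1,\dots,E_{j-1}$ and apply Lemma 2 with $x=y_{j-1}$ and $\omega=1$. Then $X=y_j$ and $\bar X=z_{j-1}\le2p$, so $y_j$ is admissible. We have $\Lambda s_*A\le\delta\gamma\mu(t)\le\delta\,\Phi(z_{j-1})(t)$. Thus (6) puts $z_j$ within a factor $1\pm2\delta$ of $\Phi(z_{j-1})$. Monotonicity and the scaling inequalities for $\Phi$ now give (7).

The $T$ failure probabilities sum to at most $4/n^2$. The first claim follows from (7), (1) and $2\delta T=\varepsilon/8$.

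If $\theta=\infty$, then $w=A=1$. In that case (5) puts $y_T$ within a factor $1\pm2\delta$ of $z_{T-1}$, which proves the second claim. ∎

Above the threshold, the bounds of Lemma 1 are too large to allow sampling at resolution $s_*$ in the available memory. A coarser pass cannot estimate $p$ accurately. With a suitable bonus, however, it certifies smaller flow bounds for the next pass.

**Lemma 4 (Improved flow bounds).** *Let $\beta=\Lambda sA$. Then $\mathbb E\|y_T\|_1\le1+n\beta/\gamma$. If $F$ is valid, then with probability at least $1-4/n^2$ so is*
$$F'_e=2y_T(u)Q_e+2\Lambda sM_e,\qquad e=(u,v).$$

*Proof.* Truncation at $C_e$ only removes mass. Hence $\mathbb E\|y_j\|_1\le n\beta+\gamma+c\,\mathbb E\|y_{j-1}\|_1$, which proves the first claim.

For the second, we construct, only for the analysis, admissible vectors $x_j\le y_j$ such that
$$\beta+\Phi(x_j)\ge(1-\delta)^jp_{j+1}. \tag{8}$$
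Start with $x_0=0$. Given $x_{j-1}$, define
$$\omega(v)=\frac{(1-\delta)^{j-1}p_j(v)}{\beta+\Phi(x_{j-1})(v)},\qquad x_j(v)=\omega(v)\big(\beta+\Psi_j(x_{j-1})(v)\big).$$
By (8) at index $j-1$, we have $\omega\le1$. Since $\Psi_j$ is monotone, $x_j\le y_j$.

Condition on $E_1,\dots,E_{j-1}$ and apply Lemma 2. Here $\bar X=(1-\delta)^{j-1}p_j\le p$, so $x_j$ is admissible. By (6),
$$\Phi(x_j)\ge(1-\delta)\Phi(\bar X)-\beta\ge(1-\delta)^jp_{j+1}-\beta ,$$
which is (8).

At the last step, (5) and (1) give
$$y_T\ge x_T\ge(1-\delta)^Tp_T-\Lambda sw\ge p/2-\Lambda sw .$$
Multiply the entry at $u$ by $2Q_e$ and use (2). ∎

## VII. Complexity Analysis

### A. Approximation Methods

*Proof of Theorem 1.* Put $k=n^{\eta/(q-1+\eta)}\le n^{1/q}$. We may assume $q\le\lceil\log_2n\rceil$, since that many passes already give $k\le2$.

**The algorithm.** Make $\ell$ sampling passes, where $\ell=q-1$ if $\theta<\infty$ and $\ell=q$ otherwise. Pass $i$ has resolution $s_i=s_*k^{\ell-i}$, and the first pass uses the bounds of Lemma 1.

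Each pass $i<\ell$ uses $\beta=\Lambda s_iA$ and gives its bounds $F'$ to the next pass. These bounds are represented by $y_T$ and the degrees. Pass $\ell$ uses $\beta=0$. If $\theta<\infty$, one more pass computes $\Phi(y_T)$ exactly.

By Lemmas 3 and 4, the result is within a factor $1\pm\varepsilon/4$ of $p$, with probability at least $1-4q/n^2$. For a fair ranking, rescale each group to mass $\alpha_g$. The error remains at most $\varepsilon$.

**The first pass.** Suppose $\theta<\infty$. At most $nk$ arcs have $Q_e\ge1/k$. Since $(n/k)^\eta=k^{q-1}$, every other arc has $F_e\le\kappa(T+1)k^{q-1}/n$. Using $s_1=s_*k^{q-2}$, $\sum_e1/w(v)\le n$ and (2), we obtain
$$\sum_er_e\le nk+\frac{4\kappa(T+1)k}{s_*}+\Lambda An=O\Big(\frac{Tk}{s_*}\Big). \tag{9}$$
If $\theta=\infty$, then $\sum_eF_e\le\kappa(T+1)n$ and $s_1=s_*n/k$, so (9) again holds.

The degrees are unknown during this pass. On arrival, give each arc one independent uniform label in $[0,1]$ for each set $E_j$. Keep it in $E_j$ while that label is at most $r_e$, evaluated on the graph seen so far. This value can only decrease, so the final sets have the required law.

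The bound (9) does not use the amplification assumption, so it applies to every prefix of the stream. By (4) and a union bound, $O(T^2k/s_*)$ arcs are stored at all times, with probability $1-O(1/n)$.

**Later passes.** Let $s'=s/k\ge s_*$ be the resolution following $s$. By (2), the new probabilities satisfy
$$\sum_er_e\le\frac{8\|y_T\|_1}{s'}+9k\Lambda An .$$
By Lemma 4, the expectation of the right side is $O(k/s_*)$. Abort if a pass stores more than $100q$ times this bound on its expected number of arcs. By Markov's inequality, this happens in some pass with probability at most $1/100$.

The algorithm therefore stores $\tilde O(nk/\varepsilon^2)$ arcs and numbers. Words of $O(\log n)$ bits suffice. Indeed, all sampling probabilities are at least inverse-polynomial, and (3) uses only sums, products and minima of nonnegative quantities. Relative rounding errors thus accumulate additively and are absorbed by the slack in Lemmas 3 and 4. ∎

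The two-pass algorithm also has a distributed form.

**Corollary 2.** *On an undirected graph, let each node know its neighbors and broadcast one message of $\tilde O(\varepsilon^{-2})$ bits to all nodes. After this single round, with high probability, every node knows its own LFPR$_U$ or PageRank score within a factor $1\pm\varepsilon$.*

*Proof.* Take $\theta=1$ and $q=2$. Then $r_{(u,v)}$ depends on the graph only through the degree of $v$. Node $v$ broadcasts its group-specific degrees and its sampled incoming arcs, of which there are $O(\varepsilon^{-2}\log^5n)$ with high probability. Every node computes $y_T$, and node $v$ evaluates $\Phi(y_T)(v)$ from its own neighbor list. Lemma 3 applies. ∎

### B. Limits of All Methods

We begin with a communication problem. Let $k$ divide $N$, and let $V_0,\dots,V_q$ be copies of $[k]\times[N/k]$. For $1\le i\le q$ and $a,b\in[k]$, choose independent uniform permutations $\sigma_i^{ab}$ of $[N/k]$. Join $(a,x)\in V_{i-1}$ to $(b,\sigma_i^{ab}(x))\in V_i$. Consecutive layers then form a simple $k$-regular bipartite graph.

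Choose an independent uniform node $X_0\in V_0$. A node of $V_q$ is a *descendant* if a path from $X_0$ through the layers in order ends there.

Player $0$ holds $X_0$, and player $i\ge1$ holds $\sigma_i=(\sigma_i^{ab})_{a,b}$. In each of $q$ rounds, the players publish $S$-bit messages in the order $q,q-1,\dots,0$.

We use the permanent inequality of Carlen, Lieb and Loss [16]. For a uniform permutation $\sigma$ of a finite set and nonnegative functions $f_x$ on that set,
$$\mathbb E\prod_xf_x(\sigma(x))\le\prod_x(\mathbb Ef_x^2)^{1/2},$$
where the expectations on the right are under the uniform distribution.

It has the following standard consequence. Let $\nu$ be any law of $\sigma_i$, with marginals $\nu_{abx}$ for $\sigma_i^{ab}(x)$. Take the functions to be the square roots of the marginal densities, multiply over $a,b$, and apply the variational formula for relative entropy. This gives
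$$\sum_{a,b,x}\mathrm{KL}(\nu_{abx}\,\|\,\mathrm{unif})\le2\,\mathrm{KL}(\nu\,\|\,\mathrm{unif}). \tag{10}$$

**Lemma 5 (Hidden descendants).** *Suppose that, with probability at least $2/3$, the messages yield a set $W\subseteq V_q$ of size at most $N/3$ that contains all descendants. Then $S\ge Nk/(18q^4)$.*

*Proof.* Fix the coins so that the success probability is preserved, and replace any oversized output by the empty set. Given any prefix of the transcript, the inputs remain independent. A message changes only the conditional law of its sender's input.

Let $X_0,X_1,\dots,X_q$ be a path that takes a uniform forward edge at each step, using fresh randomness. Let $\Pi_i$ be the transcript just before player $i$ speaks in round $i+1$, with $\Pi_q$ the whole transcript. Let $\Delta_i$ be the expected total variation distance between the law of $X_i$ given $\Pi_i$ and the uniform law. Then $\Delta_0=0$.

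Player $i+1$ is silent between $\Pi_i$ and $\Pi_{i+1}$. Given $\Pi_{i+1}$, the input $\sigma_{i+1}$ is therefore independent of $X_i$ and has the same law as given $\Pi_i$.

For $(a,x)\in V_i$, let $\tau(a,x)\in[0,1]$ be the average over $b$ of the distance from uniform of $\sigma_{i+1}^{ab}(x)$ given $\Pi_i$. The function $\tau$ is determined by $\Pi_i$. Convexity of total variation, followed by conditioning on $\Pi_i$, gives
$$\Delta_{i+1}\le\mathbb E\,\tau(X_i)\le\Delta_i+\mathbb E\,\frac1N\sum_{v\in V_i}\tau(v).$$

The expected relative entropy of $\sigma_{i+1}$ given $\Pi_i$ is their mutual information, which is at most $q(q+1)S\le2q^2S$. There are $Nk$ triples $(a,b,x)$. By (10) and the inequalities of Pinsker and Jensen, the last term above is at most $\sqrt{2q^2S/(Nk)}$. Hence
$$\Delta_q\le q\sqrt{2q^2S/(Nk)} .$$
Finally, $2/3\le\Pr(X_q\in W)\le1/3+\Delta_q$, and the lemma follows. ∎

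To *double* a graph, replace each node by a Red copy and a Blue copy, and each edge by all four edges between the copies. On a doubled graph with $\phi=1/2$, all three rankings coincide. Each copy has half the PageRank of its original node, and the amplification is that of PageRank on the original graph. A doubled undirected graph thus has amplification at most $1$.

*Proof of Theorem 2, part 3.*

**Any number of passes.** Fix an integer $\ell>9/c\gamma$. Divide $n/2$ nodes into blocks of size $\ell+1$, leaving $O(1)$ isolated nodes. Make each block a star with an arbitrary center, and double the graph.

Each center copy has score at least $c\gamma\ell/n>9/n$. The leaf copies have equal scores and number at least $n/3$, so each has score at most $3/n$. A $\frac12$-estimate therefore identifies all the centers. There are $2^{\Omega(n)}$ choices of centers, so $\Omega(n)$ bits are needed.

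**One pass.** Let $\ell=\lceil18/(c^2\gamma)\rceil$. We describe a graph on $n'=n/2$ nodes and then double it. It has sets $U,U'$ of size $N=\Theta(n)$, a reference node $t_0$, a set of $\ell N$ pendant nodes, and a clique of size $\ell N+O(1)$. Every node of $U\cup U'\cup\{t_0\}$ is joined to the whole clique.

Alice inserts an arbitrary bipartite graph between $U$ and $U'$. Bob wants to know whether a pair $(u,t)\in U\times U'$ is an edge. He attaches all pendant nodes to $u$.

Every non-pendant node has degree at least $\ell N$, and $\ell N\le n'\le3\ell N$. Each $v\in(U\setminus\{u\})\cup U'\cup\{t_0\}$ has only non-pendant neighbors, so
$$p(v)\le\frac{\gamma}{n'}+\frac{c}{\ell N}\le\frac1{\ell N}.$$
On the other hand, $p(u)\ge c\gamma/3$ and $\deg(u)\le3\ell N$. Now
$$p(t)-p(t_0)=c\sum_{v\in U,\ v\sim t}\frac{p(v)}{\deg(v)} .$$
This is at least $c^2\gamma/(9\ell N)$ if $u\sim t$. Otherwise it is at most $1/(\ell^2N)\le c^2\gamma/(18\ell N)$.

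The estimated difference has error at most $2\varepsilon/(\ell N)$, so it separates the two cases when $\varepsilon\le c^2\gamma/80$. This solves the one-way index problem on $N^2$ bits, which requires $\Omega(N^2)$ bits of communication [17]. ∎

*Proof of Theorem 2, parts 1 and 2.* The case $\eta=0$ follows from part 3, so assume $\theta>1/c$. In part 1 put $\zeta=\eta$. In part 2, the constant $\zeta\in(0,1]$ is specified below.

Let $D=\lceil\ln n\rceil$. For a small constant $a_0>0$, set
$$k=\Big\lfloor\frac{a_0}{D}\,n^{\zeta/(q-1+\zeta)}\Big\rfloor,\qquad N=k\Big\lfloor\frac{n}{8(q+1)k}\Big\rfloor .$$
If $k<D^2$, the desired bound follows from the $\Omega(n)$ bound. Otherwise $q\le\ln n$, $k\le\sqrt n$ and $N\ge n/(16(q+1))$.

**The core.** Take the layers of Lemma 5 and two sets $Z,Z'$ of $k$ nodes each. Join every node of $Z$ to $X_0$, and every node of $Z'$ to all of $V_0\setminus\{X_0\}$. In part 1, direct all edges towards $V_q$. Double this graph. Its group-specific degrees do not depend on the players' inputs, and its nodes outside the copies of $Z$ have amplification at most $1$.

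**The feeder.** We attach to the copies of $Z$ a fixed graph with at most $n/4$ nodes, keeping the amplification at most $\theta$. We then add isolated nodes until each group has $n/2$ members.

The feeder will have $\Omega(n)$ *source* nodes. From each source, the walk with matrix $P$ will be at a copy of $X_0$ after $h+1$ steps with probability at least $\rho$, where
$$c^h\rho=\Omega\big((k/n)^{1-\zeta}/D\big). \tag{11}$$

*Directed, $\theta<\infty$.* Put $\vartheta=\theta(1-2/D)$, which is bounded away from $1$ for large $n$. Level $0$ is $Z$, and level $i\ge1$ has $n_i=\lfloor(k/D)\vartheta^{i-1}\rfloor\ge D$ nodes. Take the largest $h$ with $n_1+\dots+n_h\le n/8$. Then $n_h=\Omega(n)$ and $h\le\log_\theta(nD/k)+O(1)$.

Each node of level $i\ge1$ sends $D$ arcs to level $i-1$, with endpoints assigned cyclically. Nodes of $Z$ then have in-degree at most $1$ and out-degree $1$. A node of level $i\ge1$ has in-degree at most
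$$\lceil Dn_{i+1}/n_i\rceil\le\vartheta(D+1)+1\le\theta D .$$
Double the feeder along with the core, and use level $h$ as the sources. Then $\rho=1$, and (11) follows from $c=\theta^{\eta-1}$.

*Directed, $\theta=\infty$.* Before doubling, join $\lfloor n/8\rfloor$ sources to one node of $Z$. Here $h=\rho=1$.

*Undirected, $\theta<\infty$.* Choose a constant integer $b$ so large that $d=\lfloor2b\theta\rfloor$ satisfies $c(d-1)>2b$. Define $\zeta\in(0,1)$ by
$$(d-1)^\zeta=\frac{c(d-1)}{2b}.$$
Join each copy $z$ of a node of $Z$ to the roots of two complete $(d-1)$-ary trees of depth $h-1$. One root is Red and the other is Blue. Regard $z$ as the parent of both roots.

Color the children of each internal node so that exactly $b$ of its $d$ neighbors, including its parent, have the parent's color. Since $b\le d/2$, its amplification under LFPR$_N$ is $d/(2b)\le\theta$. Leaves have amplification $1/2$. Each $z$ has two neighbors of each color, so it has amplification $1$.

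Take the largest $h$ with $8k(d-1)^{h-1}\le n/4$. The leaves number $\Theta(n)$ and serve as the sources. Each step to a parent has probability at least $1/(2b)$, and $z$ moves to a copy of $X_0$ with probability $1/2$. Hence $\rho=(2b)^{-h}/2$ works, and
$$c^h\rho=\Omega\big((d-1)^{(\zeta-1)(h-1)}\big)=\Omega\big((k/n)^{1-\zeta}\big).$$

*Undirected, $\theta=\infty$.* Use the same trees with $h=2$, $b=1$ and $d-1=\lfloor n/(32k)\rfloor$. Then $\rho=1/8$, and (11) holds with $\zeta=1$.

**Recovering the descendants.** In the core, the walk moves to a copy of any specified forward neighbor with probability at least $1/(2k)$, and both copies are equally likely. Let $t$ be the Red copy of a descendant. The expansion $p=\gamma\sum_jc^j\mu P^j$ and (11) give
$$p(t)=\Omega\Big(\frac{(c/2)^q\,n^{\zeta-1}}{D\,k^{\,q-1+\zeta}}\Big)=\Omega\Big(\frac{(c/2)^q}{a_0^{\,q-1}\,n}\Big),$$
with constants independent of $a_0$ and $q$. For small enough $a_0$, this is at least $144(q+1)/n\ge9/N$ for every $q\ge2$.

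Given a $\frac12$-estimate, let $W$ consist of the nodes of $V_q$ whose Red copy has estimate at least $9/(2N)$. Then $W$ contains every descendant. The Red copy of each member has true score at least $3/N$, so $|W|\le N/3$.

Stream the fixed edges first, then the edges of $\sigma_q,\dots,\sigma_1$, and finally those that depend on $X_0$. The players can simulate a $q$-pass algorithm with $S$ bits by publishing its memory state. Lemma 5 yields
$$S\ge\frac{Nk}{18q^4}=\Omega\Big(\frac{n^{1+\zeta/(q-1+\zeta)}}{\log^6n}\Big).$$

For fixed $q$ and large $n$, the case $k\ge D^2$ applies. All instances then have the same group-specific degrees, so supplying those degrees does not help. ∎

## VIII. Conclusion

A sampled summary followed by one exact refinement step estimates every LFPR$_U$ and PageRank score on every undirected graph in near-linear memory, under near-uniform teleportation. The same holds for all three rankings whenever the amplification is at most $1/(1-\gamma)$. Above that value, a constant number of passes requires polynomially more memory in the worst case, and LFPR$_N$ incurs this cost even on undirected graphs.

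The exponents are exact for directed graphs and for unrestricted undirected graphs. For undirected LFPR$_N$ with finite $\theta>1/(1-\gamma)$, we have located the threshold but not the exponent, since our lower bound has $\zeta$ in place of $\eta$. We have not optimized the logarithmic factors or the dependence on $\gamma$ and $\varepsilon$, and we have not evaluated the algorithm experimentally.

## References

[1] S. Brin and L. Page, "The anatomy of a large-scale hypertextual Web search engine," *Computer Networks and ISDN Systems*, vol. 30, 1998.

[2] S. Tsioutsiouliklis, E. Pitoura, P. Tsaparas, I. Kleftakis, and N. Mamoulis, "Fairness-aware PageRank," in *Proc. WWW*, 2021.

[3] M. Kumar, G. Dixit, and A. Saxena, "Locally Fair PageRank: Mean-field approximation and one-step refinement," arXiv:2609.22923, 2026.

[4] S. Fortunato, M. Boguñá, A. Flammini, and F. Menczer, "Approximating PageRank from in-degree," in *Proc. WAW*, 2006.

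[5] A. Das Sarma, S. Gollapudi, and R. Panigrahy, "Estimating PageRank on graph streams," *J. ACM*, vol. 58, 2011.

[6] J. Kallaugher, M. Kapralov, and E. Price, "Simulating random walks in random streams," in *Proc. SODA*, 2022.

[7] L. Chen, G. Kol, D. Paramonov, R. R. Saxena, Z. Song, and H. Yu, "Near-optimal two-pass streaming algorithm for sampling random walks over directed graphs," arXiv:2102.11251, 2021.

[8] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, 1993.

[9] V. Guruswami and K. Onak, "Superlinear lower bounds for multipass graph processing," *Algorithmica*, vol. 76, 2016.

[10] J. Łącki, S. Mitrović, K. Onak, and P. Sankowski, "Walking randomly, massively, and efficiently," in *Proc. STOC*, 2020.

[11] R. Jayaram, J. Łącki, S. Mitrović, K. Onak, and P. Sankowski, "Dynamic PageRank: Algorithms and lower bounds," arXiv:2404.16267, 2024.

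[12] S. Luo, "Improved communication cost in distributed PageRank computation – a theoretical study," in *Proc. ICML*, 2020.

[13] M. Thorup, H. Wang, Z. Wei, and M. Yang, "PageRank centrality in directed graphs with bounded in-degree," arXiv:2508.01257, 2025.

[14] M. Mézard and G. Parisi, "The Bethe lattice spin glass revisited," *Eur. Phys. J. B*, vol. 20, 2001.

[15] M. G. Azar, I. Osband, and R. Munos, "Minimax regret bounds for reinforcement learning," in *Proc. ICML*, 2017.

[16] E. Carlen, E. H. Lieb, and M. Loss, "An inequality of Hadamard type for permanents," *Methods Appl. Anal.*, vol. 13, 2006.

[17] I. Kremer, N. Nisan, and D. Ron, "On randomized one-round communication complexity," *Computational Complexity*, vol. 8, 1999.
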